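# Sharp efficiency bounds for rank estimation in the accelerated failure time model with case-cohort data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far weighted rank estimators can be improved in the accelerated failure time model under Bernoulli case-cohort sampling. Suppose that the covariates are bounded, that the error density has finite Fisher information, and that the joint law of covariates and censoring is unrestricted. Let π be the sampling probability for censored subjects, let q bound the conditional probability of an observed failure, and put κ = 1 + q(1 − π)/π. When the rank weight and the model for the estimated sampling weights are chosen to suit the true distribution, the efficiency attainable relative to the semiparametric information bound is at least 4κ/(1 + κ)². This is at least 8/9 if π ≥ q. The constant is the exact worst case for every π and q, even with a three-valued covariate, a common censoring time and no auxiliary variables. For a continuous scalar covariate with a nonzero effect in the same design, we find the limiting efficiency as π → 0. We also give examples with logistic and extreme value errors in which every rank estimator has efficiency O(π).

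## 1. Introduction

Let $T$ and $C$ be a failure time and a censoring time, both on the logarithmic or another known scale, and put $Y=\min(T,C)$ and $\Delta=1(T\le C)$. The accelerated failure time model states that

$$T=\theta_0'Z+e, \tag{1.1}$$

where $Z\in\mathbb R^d$ and the error $e$ is independent of $(Z,C)$, with unknown distribution $F$. In a case-cohort study [14], $Z$ is measured for all failures but only for a fraction $\pi$ of the other subjects.

For a complete cohort, the weighted logrank estimators of [18, 19] reach the information bound when the weight function is matched to $F$. Case-cohort versions were developed in [5, 8, 13]. Nan, Kalbfleisch and Yu [12] treated a general doubly weighted class. They found that precision improves with outcome-dependent weights, with estimated weights, and with a good choice of weight function. Their benchmark was the full-cohort logrank estimator, which leaves open how much of the information in the case-cohort data remains unused after all three improvements.

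The information bound for missing data was characterized in [16] by an operator equation. For the Cox model, [11] studied that equation and compared the bound with existing estimators in examples; see also [10] on the gap between weighted and efficient estimators. A likelihood method for (1.1) was proposed in [7]. We know of no earlier uniform guarantee for the rank estimators beyond the elementary one: sampling weights of size at most $1/\pi$ retain a fraction $\pi$ of the information.

Here we find the exact guarantee. If $\Pr(\Delta=1\mid Z,C)\le q$, then under Conditions (A) and (B) below the worst-case efficiency of the best rank estimator is

$$\frac{4\kappa}{(1+\kappa)^2},\qquad \kappa=1+q\,\frac{1-\pi}{\pi}. \tag{1.2}$$

"Best" means that the weights may be chosen with knowledge of the true distribution. For $\pi=q=0.05$, the value is $0.896$.

The function of $\kappa$ in (1.2) is the Kantorovich constant, familiar from the study of least squares [4]. Applied directly, the Kantorovich inequality gives (1.2) with $1/\pi$ in place of $\kappa$, which is $0.181$ in the same example. We show that the censoring structure reduces $1/\pi$ to $\kappa$. We then construct distributions at which no choice of weights does better than (1.2), up to an arbitrarily small error.

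Section 2 defines the estimators and the information bound. Section 3 states the results, Section 4 gives numerical values, and Section 5 discusses their scope. Proofs are collected in Section 6.

## 2. Rank estimators and the information bound

Let $A$ denote the baseline variables recorded for everyone. It may contain components of $Z$ and auxiliary variables, or be absent. We assume that $e$ is independent of $(Z,A,C)$, whose law is unrestricted. Put $V=(Y,\Delta,A)$ and $X=(V,Z)$.

We observe $n$ independent copies of $O=(V,\xi,R,RZ)$. Here $R$ indicates that $Z$ is measured, and $\xi$ is any other design variable, such as subcohort membership. The pair $(\xi,R)$ is independent of $X$ given $V$, and $\pi(V)=\Pr(R=1\mid V)$.

Write $f$, $S$, $\lambda$ and $\Lambda$ for the density, survival function, hazard and cumulative hazard of $e$. Dots denote derivatives. Let

$$C_0=C-\theta_0'Z,\qquad \varepsilon=\min(e,C_0),\qquad M(t)=\Delta1(\varepsilon\le t)-\Lambda(t\wedge\varepsilon),$$

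$$\eta(t)=E(Z\mid C_0\ge t),\qquad v(t)=E[\{Z-\eta(t)\}^{\otimes2}1(C_0\ge t)].$$

For a function $\phi(t,Z,A)$, put $\bar\phi(t)=E\{\phi(t,Z,A)\mid C_0\ge t\}$ and $G[\phi]=\int(\phi-\bar\phi)\,dM$. For scalar $\phi$, the martingale isometry reads

$$E\,G[\phi]^2=\int E\{(\phi-\bar\phi)^21(C_0\ge t)\}\,dF(t). \tag{2.1}$$

The rank score with weight function $\rho$ is $g_\rho=G[\rho(t)Z]$. We allow every $\rho$ for which $g_\rho$ is square integrable, including weights that change sign. The logrank weight is $1$, and the Gehan weight is $\Pr(\varepsilon\ge t)$. Define

$$s=g_{\dot\lambda/\lambda},\qquad I_F=E(ss'),\qquad B_\rho=E(g_\rho s')=\int\rho\,(\dot\lambda/\lambda)\,v\,dF.$$

Up to sign, $s$ is the efficient score of the full cohort, and $I_F$ is its information. The following conditions are assumed throughout.

**Condition (A).** $Z$ is bounded, $f$ is positive and absolutely continuous with $\int\dot f^2/f<\infty$, and $I_F$ is nonsingular.

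**Condition (B).** $\pi(V)$ is bounded away from zero and equals $1$ when $\Delta=1$.

We say that $\hat\theta_n$ is of *rank type with weight $\rho$* if $B_\rho$ is nonsingular and

$$n^{1/2}(\hat\theta_n-\theta_0)=-B_\rho^{-1}n^{-1/2}\sum_{i=1}^nU(O_i)+o_p(1),\qquad E(U\mid X)=g_\rho, \tag{2.2}$$

for some square integrable $U$. The expansion in Theorem 3.3 of [12] has this form, with

$$U=\Omega\Delta\rho(\varepsilon)\{Z-\eta(\varepsilon)\}-W\int_{-\infty}^{\varepsilon}\rho\,(Z-\eta)\,d\Lambda,\qquad E(\Omega\mid X)=E(W\mid X)=1.$$

Estimating the sampling probabilities by maximum likelihood, or augmenting the estimating function, adds to $U$ a term with conditional mean zero given $X$. Thus (2.2) covers predictable and nonpredictable weights, whether known or estimated.

Let $I$ be the semiparametric information matrix for $\theta_0$ based on $O$, in the sense of [3]. Define

$$\mathcal H=\{g\in L_2(X):E(g\mid Z,A,C)=0,\ E(g\mid e)=0\},$$

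$$Q(g)=E(gg')+E\left[\frac{1-\pi(V)}{\pi(V)}\operatorname{Var}(g\mid V)\right].$$

The next proposition restates results of [15, 16] in the form we need. We include a proof.

**Proposition 2.1.** (i) *The space $\mathcal H$ consists of the variables $G[\phi]$ for which (2.1) is finite. For $a\in\mathbb R^d$,*

$$a'Ia=\max_{g\in\mathcal H}\{2E(g\,a's)-Q(g)\}. \tag{2.3}$$

(ii) *If $E\{U(O)\mid X\}=g$, then $E(UU')\ge Q(g)$. Hence an estimator of rank type with weight $\rho$ has asymptotic variance at least*

$$\Sigma(\rho)=B_\rho^{-1}Q(g_\rho)B_\rho^{-1}.$$

The variance $\Sigma(\rho)$ can be reached by estimating the sampling weights, a device from [16]. Since our examples include fixed censoring times, we record a version that requires no censoring density.

Let $w$ be continuously differentiable with compact support. Put $\rho(t)=w(t)\Pr(\varepsilon\ge t)$ and $\mu(V)=E(g_\rho\mid V)$. Among subjects with $\pi(V)<1$, fit by maximum likelihood the model

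$$\operatorname{logit}\pi(V;\alpha)=\operatorname{logit}\pi(V)+\alpha'\mu(V)/\pi(V),$$

omitting linearly redundant regressors. Set $\pi(V;\alpha)=1$ for the other subjects. With $\hat W_i=R_i/\pi(V_i;\hat\alpha)$ and $\varepsilon_i(\theta)=Y_i-\theta'Z_i$, define

$$\Psi_n(\theta)=n^{-2}\sum_{i,j}\hat W_i\hat W_j\Delta_i\,w\{\varepsilon_i(\theta)\}(Z_i-Z_j)1\{\varepsilon_j(\theta)\ge\varepsilon_i(\theta)\}.$$

This is a doubly weighted estimating function of the form studied in [12].

**Proposition 2.2.** *If $B_\rho$ is nonsingular, then $\Psi_n(\hat\theta_n)=o_p(n^{-1/2})$ has root-$n$ consistent solutions. Each of them is of rank type with asymptotic variance $\Sigma(\rho)$. Every matrix $\Sigma(\rho)$, for a general weight $\rho$, is a limit of variances obtained in this way.*

## 3. Efficiency bounds

### 3.1. A guarantee for every distribution

The probability of an observed failure given $(Z,A,C)$ is $F(C_0)$. Define

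$$\kappa=1+\operatorname{ess\,sup}\,F(C_0)\,\frac{1-\pi(C,0,A)}{\pi(C,0,A)}. \tag{3.1}$$

Let $\Sigma_F(\rho)=B_\rho^{-1}E(g_\rho g_\rho')B_\rho^{-1}$ be the full-cohort variance of the rank estimator. For a fixed $a\ne0$, the case-cohort and full-cohort efficiencies for estimating $a'\theta_0$ are

$$\operatorname{eff}(\rho)=\frac{a'I^{-1}a}{a'\Sigma(\rho)a},\qquad \operatorname{eff}_F(\rho)=\frac{a'I_F^{-1}a}{a'\Sigma_F(\rho)a}.$$

For $x\in(0,1]$, let $\iota(x)\ge1$ solve $x=4\iota/(1+\iota)^2$. This index equals $1$ at full efficiency and increases as efficiency falls.

**Theorem 3.1.** *Let $B_\rho$ be nonsingular and $a\neq 0$. Then:*

(i) *Case-cohort sampling changes the index by a factor of at most $\kappa$:*

$$\kappa^{-1}\le\frac{\iota\{\operatorname{eff}(\rho)\}}{\iota\{\operatorname{eff}_F(\rho)\}}\le\kappa .$$

(ii) *In the ordering of symmetric matrices,*

$$I^{-1}\le\Sigma(\dot\lambda/\lambda)\le\frac{(1+\kappa)^2}{4\kappa}\,I^{-1}.$$

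(iii) *With the true weights $\Omega=W=R/\pi(V)$, the efficiency is at least $\operatorname{eff}_F(\rho)/\kappa$.*

**Remark.** Suppose that at least $r$ sampled controls per case are expected at every value of $(Z,A,C)$. Then $\kappa\le1+1/r$, and the efficiency in (ii) is at least $1-(2r+1)^{-2}$. This is $8/9$ for one control per case and $24/25$ for two. Part (i) gives a corresponding guarantee for the Gehan and logrank weights in terms of their full-cohort efficiencies.

### 3.2. Sharpness

Theorem 3.1(ii) uses the weight that is optimal for the full cohort. One might hope for a better guarantee by adapting $\rho$ to the design, or by adding rank statistics for powers of $Z$. Neither improves the worst case.

Let $d=1$. Let $\mathcal R_m$ consist of those $G[\phi]\in\mathcal H$ with $\phi=\sum_{j=1}^m\rho_j(t)Z^j$, and define

$$I_m=\sup_{g\in\mathcal R_m}\{2E(gs)-Q(g)\}=\sup_{0\ne g\in\mathcal R_m}\frac{\{E(gs)\}^2}{Q(g)}.$$

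By Propositions 2.1 and 2.2, $I_1/I$ is the supremum of the efficiencies of all estimators of rank type. Call the design *plain* if $d=1$, $A$ is absent, and censored subjects are sampled with a constant probability $\pi$.

**Theorem 3.2.** *Fix $\pi,q\in(0,1)$ and $m\ge1$, and let $\kappa=1+q(1-\pi)/\pi$.*

(i) *In the plain design,*

$$\inf\frac{I_m}{I}=\frac{4\kappa}{(1+\kappa)^2},$$

*where the infimum is over distributions with $F(C_0)\le q$ almost surely. The infimum is unchanged if $Z$ is required to take only $m+2$ values and $C$ to be constant. The same holds with $C$ uniformly distributed and independent of $Z$.*

(ii) *If a binary auxiliary variable is recorded, then $I_1/I=4\kappa/(1+\kappa)^2$ for a distribution with log-concave errors, $\theta_0=0$, a three-valued $Z$, and a constant $C$ satisfying $F(C)=q$.*

In the construction for (i), early failures say almost nothing about $\theta_0$, so they can serve as additional controls. A rank estimator can use them only by putting weight on early residual times. Doing so also admits the noise from subjects with extreme covariates, who are still at risk at those times.

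The improvement requires no elaborate method. As the proof shows, it is achieved by a rank estimator that discards the subjects with extreme covariates.

### 3.3. Continuous covariates and small subcohorts

The error law in Theorem 3.2(i) is specially constructed. With a continuous covariate, large losses also occur for standard error laws. Put $\omega=\dot f/f-f/F$.

**Theorem 3.3.** *Consider the plain design with $C=\tau$ constant and $\theta_0\ne0$. Suppose that $Z$ has a density that is positive and continuous on a bounded open interval and zero elsewhere. Let $t_0=\operatorname{ess\,inf}C_0$.*

(i) *As $\pi\downarrow0$,*

$$I_1\downarrow\int_{-\infty}^{t_0}\omega^2v\,dF,\qquad I\downarrow\int_{-\infty}^{\infty}\omega^2v\,dF. \tag{3.2}$$

(ii) *Let $F(t)=e^t/(1+e^t)$ or $F(t)=1-\exp(-e^t)$, and let $\theta_0=1$ and $\pi\le1/2$. Let $Z$ have density proportional to $e^{-z}$ on $(0,L)$, where $L\ge\max\{1,\frac13\log(1/\pi)\}$. Then*

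$$\pi\le I_1/I\le c_\tau\pi,$$

*where $c_\tau$ depends only on $\tau$.*

The second limit in (3.2) is the information in truncated regression, where only failures are observed [2, 9]. The first limit shows that rank estimators recover only the part accumulated before the shortest residual follow-up time. The two limits differ unless $\log F$ is linear on the range of $C_0$.

Our last result identifies a case with no loss and describes the missing term under administrative censoring.

**Theorem 3.4.** (i) *If $d=1$, $A$ is absent and $Z$ takes two values, then $I_1=I$.*

(ii) *Suppose that $C$ is a function of $(Z,A)$, as when it is constant or recorded for everyone. Then there is a function $h$ such that the maximum in (2.3) is attained at $a'g^*$, where*

$$g^*=s+G[h(Z,A)/S(t)].$$

Thus three covariate values are the fewest possible in Theorem 3.2(i). Under administrative censoring, the efficient estimating function needs one further rank statistic, with weight $1/S$ and a covariate transformation that depends on the true distribution.

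## 4. Numerical results

Table 1 evaluates (1.2). For a rare event and a subcohort of the usual size, little can be gained by leaving the rank class. When some subjects have a risk well above the sampling fraction, the possible gain is substantial.

**Table 1.** *Exact worst-case efficiency of the best rank estimator*

| $\pi$ | $q=0.02$ | $q=0.05$ | $q=0.20$ | $q=0.40$ |
|---|---|---|---|---|
| 0.05 | 0.975 | 0.896 | 0.571 | 0.373 |
| 0.15 | 0.997 | 0.985 | 0.869 | 0.718 |
| 0.25 | 0.999 | 0.995 | 0.947 | 0.859 |

To illustrate (3.2), let $Z$ be uniform on $(0,1)$ and $\theta_0>0$. Then $v(t)=\min\{(\tau-t)/\theta_0,1\}^3/12$ for $t<\tau$. For logistic or extreme value errors, $\omega^2f$ is asymptotically proportional to $e^{3t}$ as $t\to-\infty$. Letting first $\pi\to0$ and then $\tau\to-\infty$ gives

$$\frac{I_1}{I}\to\frac{x^3/6}{e^x-1-x-x^2/2},\qquad x=3\theta_0.$$

When the ratio $e^{\theta_0}$ of the highest to the lowest risk is $2$, $4$ or $10$, this limit is $0.54$, $0.24$ or $0.06$. The order of the limits matters: with $\pi$ fixed and $\tau\to-\infty$, Theorem 3.1 gives $I_1/I\to1$.

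## 5. Discussion

The proof of Theorem 3.1 uses model (1.1) only through the property $E(g\mid Z,A,C)=0$ for $g\in\mathcal H$. This property holds in any regular model for $T$ given $Z$ in which $T$ is independent of $(A,C)$ given $Z$ and the law of $(Z,A,C)$ is unrestricted. The guarantee therefore extends to the optimally augmented, inverse probability weighted efficient score in such models, including the Cox model, with $\Pr(\Delta=1\mid Z,C)$ in place of $F(C_0)$. Sharpness has been proved only for (1.1).

The guarantee does not cover competitors that exploit a known restriction on the law of $(Z,A,C)$. It is also local, since $\dot\lambda/\lambda$ and $\mu$ depend on the true distribution, and we have not studied their estimation. The losses in Theorems 3.2 and 3.3 apply to every estimator satisfying (2.2), however its weights were obtained.

For log-concave errors in the plain design with constant $C$ and fixed $q$, Theorem 3.3(ii) shows that the worst case has order $\pi$. The exact constant in that class remains open.

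## 6. Proofs

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L_2$ inner product and norm, and $\Pi$ for projection onto $\mathcal H$. We use the following fact from [6, 15]. For a variable $e$ with continuous distribution $F$, the map

$$b\mapsto b(e)-\int_{-\infty}^eb\,d\Lambda \tag{6.1}$$

is an isometry from $L_2(F)$ onto the centered square integrable functions of $e$.

### 6.1. Proofs of Propositions 2.1 and 2.2

*Proposition 2.1.* The full-cohort nuisance scores are $E\{a(e)\mid X\}$ and $E\{b(Z,A,C)\mid X\}$, with $a$ and $b$ centered. Let $\mathcal T$ be their closed span. Its orthogonal complement among centered functions of $X$ is $\mathcal H$.

Suppose that $g\in L_2(X)$ satisfies $E(g\mid Z,A,C)=0$, and write $g=g_1(\varepsilon,Z,A)$ on $\{\Delta=1\}$. Put $H(t)=S(t)^{-1}\int_{-\infty}^tg_1\,dF$. The conditional mean restriction gives $g=-H(C_0)$ on $\{\Delta=0\}$. Since $dH=(g_1+H)\,d\Lambda$, we have $g=\int\phi\,dM$ with $\phi=g_1+H$.

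By (6.1), the scores $E\{a(e)\mid X\}$ are the integrals $\int b(t)\,dM$ with $b\in L_2(F)$. Orthogonality to all of them means $\bar\phi=0$. This proves the description of $\mathcal H$.

The score for $\theta$ is minus

$$u=E\{Z(\dot f/f)(e)\mid X\}=\int Z(\dot\lambda/\lambda)\,dM.$$

Hence $\Pi u=s$, and

$$E(gs)=E\{gZ(\dot f/f)(e)\},\qquad g\in\mathcal H. \tag{6.2}$$

Define $\Gamma g=E(g\mid V)+\pi(V)\{g-E(g\mid V)\}$. This operator is positive and has a bounded inverse. It satisfies $\|E(g\mid O)\|^2=\langle g,\Gamma g\rangle$ and $Q(g)=\langle g,\Gamma^{-1}g\rangle$. By the definition of efficient information,

$$a'Ia=\min_{t\in\mathcal T}\langle a'u-t,\Gamma(a'u-t)\rangle.$$

Let $t^*$ be the minimizer. For $g\in\mathcal H$,

$$2\langle g,a's\rangle-Q(g)=2\langle g,a'u-t^*\rangle-\langle g,\Gamma^{-1}g\rangle\le a'Ia.$$

Equality holds at $g=\Gamma(a'u-t^*)$, which lies in $\mathcal H$ by the normal equations. This proves (i).

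For (ii), put $\mu=E(g\mid V)$ and $U^*=\mu+R(g-\mu)/\pi(V)$. Then $E(U^*\mid X)=g$ and $E(U^*U^{*\prime})=Q(g)$. If a scalar $D(O)$ satisfies $E(D\mid X)=0$, then

$$E(DU^*)=-E\{D(1-R)(g-\mu)/\pi(V)\}=0,$$

because $D(1-R)$ is a function of $(V,\xi,R)$. Applying this to the components of $U-U^*$ proves (ii). ∎

*Proposition 2.2.* Write $\Psi_n(\theta,\alpha)$ for the statistic with $\alpha$ in place of $\hat\alpha$, and $\Psi(\theta,\alpha)$ for the mean of its kernel. Near $(\theta_0,0)$, the kernels are products of half-space indicators and bounded functions that are Lipschitz in the parameters. They therefore form a bounded Euclidean class. For such a class, the linear terms of the Hoeffding decomposition form a Donsker class, and the degenerate term is uniformly $O_p(n^{-1})$ [17].

The kernel is $L_2$-continuous at $(\theta_0,0)$, since $\Pr(\Delta_1=1,\varepsilon_1=\varepsilon_2)=0$. At that point its two conditional expectations sum to $Wg_\rho$, where $W=R/\pi(V)$. Hence, uniformly on shrinking neighborhoods,

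$$\Psi_n(\theta,\alpha)=\Psi(\theta,\alpha)+\mathbb P_n(Wg_\rho)+o_p(n^{-1/2}),$$

where $\mathbb P_n$ denotes the sample mean.

Put $h_i=(\theta-\theta_0)'Z_i$. Symmetrization gives

$$\begin{aligned}\Psi(\theta,0)=\frac12\int w(t)E\big[&(Z_1-Z_2)1(C_{01}\ge t+h_1,\ C_{02}\ge t+h_2)\\&\times\{f(t+h_1)S(t+h_2)-f(t+h_2)S(t+h_1)\}\big]\,dt.\end{aligned}$$

Since $\dot f$ is integrable, the expression in braces equals $(h_1-h_2)S^2\dot\lambda+o(|\theta-\theta_0|)$ in $L_1(dt)$. The $\theta$-derivative at $\theta_0$ is therefore $B_\rho$.

The score for $\alpha$ is $\sigma=(W-1)\mu$, with redundant components omitted. The $\alpha$-derivative of $\Psi$ is continuous at $(\theta_0,0)$, where it equals $-E(Wg_\rho\sigma')$. Also $\hat\alpha=\{E(\sigma\sigma')\}^{-1}\mathbb P_n\sigma+o_p(n^{-1/2})$. Substituting $\hat\alpha$ thus subtracts from $Wg_\rho$ its projection on the span of $\sigma$.

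Now $Wg_\rho=U^*+(W-1)\mu$, and $U^*$ is orthogonal to $\sigma$. Therefore

$$\Psi_n(\theta)=\mathbb P_nU^*+B_\rho(\theta-\theta_0)+o_p(n^{-1/2})$$

uniformly on root-$n$ neighborhoods of $\theta_0$. This proves the assertions about the solutions.

Finally, smooth compactly supported functions are dense in $L_2$ of the finite measure $\Pr(\varepsilon\ge t)^2\operatorname{tr}v(t)\,dF(t)$. The corresponding scores are thus dense among all $g_\rho$. Both $B_\rho$ and $Q(g_\rho)$ are continuous in $g_\rho$, which proves the last assertion. ∎

### 6.2. Proof of Theorem 3.1

**Lemma 6.1.** *For $g\in\mathcal H$,*

$$\|g\|^2\le Q(g)\le E\{g^2/\pi(V)\}\le\kappa\|g\|^2.$$

*Proof.* The first two inequalities follow from the definition of $Q$. For the third, condition on $(Z,A,C)$ and put $p=F(C_0)$. On $\{\Delta=0\}$, the variable $g$ equals a constant $\gamma$.

Let $n_1$ and $n_0=(1-p)\gamma^2$ be the conditional means of $\Delta g^2$ and $(1-\Delta)g^2$. Since $g$ has conditional mean zero, the Cauchy–Schwarz inequality gives

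$$(1-p)n_0=\{(1-p)\gamma\}^2=\{E(\Delta g\mid Z,A,C)\}^2\le p\,n_1.$$

Hence $n_0\le p(n_0+n_1)$. The conditional mean of $g^2/\pi(V)$ is $n_0+n_1+n_0\{1/\pi(C,0,A)-1\}$, which is at most $\kappa(n_0+n_1)$. ∎

The next lemma is a form of the Bauer–Householder extension [1] of the Kantorovich inequality.

**Lemma 6.2.** *Let $K$ be a self-adjoint operator with spectrum in $[b,\kappa b]$ for some $b>0$. For vectors with $\langle g,u\rangle\ne0$, put*

$$x_0=\frac{\langle g,u\rangle^2}{\|g\|^2\|u\|^2},\qquad x_1=\frac{\langle g,u\rangle^2}{\langle g,Kg\rangle\langle u,K^{-1}u\rangle}.$$

*Then $\kappa^{-1}\le\iota(x_1)/\iota(x_0)\le\kappa$.*

*Proof.* Normalize so that $\|g\|=\|u\|=1$ and the spectrum lies in $[e^{-h},e^h]$, where $h=\frac12\log\kappa$. Then $K+K^{-1}\le2\cosh h$ and $\|K-\cosh h\|\le\sinh h$. Since $g-u$ and $g+u$ are orthogonal,

$$\begin{aligned}\{\langle g,Kg\rangle\langle u,K^{-1}u\rangle\}^{1/2}&\le\tfrac12\{\langle g,Kg\rangle+\langle u,K^{-1}u\rangle\}\\&\le\cosh h+\tfrac12\langle g-u,(K-\cosh h)(g+u)\rangle\\&\le\cosh h+(1-x_0)^{1/2}\sinh h.\end{aligned}$$

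Divide by $x_0^{1/2}$ and use $x^{-1/2}=\cosh\{\frac12\log\iota(x)\}$. The addition formula for $\cosh$ gives $\iota(x_1)\le\kappa\,\iota(x_0)$.

For the reverse inequality, apply this result with inner product $\langle\cdot,K\cdot\rangle$, operator $K^{-1}$, and vectors $g$ and $K^{-1}u$. This interchanges $x_0$ and $x_1$. ∎

To prove the theorem, let $K=\Pi\Gamma^{-1}$ on $\mathcal H$, so that $Q(g)=\langle g,Kg\rangle$. By Lemma 6.1, its spectrum lies in $[1,\kappa]$. By (2.3), $b'Ib=\langle b's,K^{-1}b's\rangle$ for $b\in\mathbb R^d$.

Take $g=a'B_\rho^{-1}g_\rho$ and $u=b's$ in Lemma 6.2. Then $\langle g,u\rangle=a'b$, and

$$x_0=\frac{(a'b)^2}{a'\Sigma_F(\rho)a\cdot b'I_Fb},\qquad x_1=\frac{(a'b)^2}{a'\Sigma(\rho)a\cdot b'Ib}.$$

Their maxima over $b$ are $\operatorname{eff}_F(\rho)$ and $\operatorname{eff}(\rho)$. Since $\iota$ is decreasing, (i) follows.

For $\rho=\dot\lambda/\lambda$, we have $\operatorname{eff}_F(\rho)=1$ for every $a$, which gives (ii). With true weights, Lemma 6.1 bounds the variance by $\kappa\Sigma_F(\rho)$. Together with $I\le I_F$, this gives (iii). ∎

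### 6.3. Proof of Theorem 3.2

We first derive a bound that holds for all weight functions at once. Put

$$c=(1-\pi)/\pi,\qquad \psi=S\dot\lambda/\lambda=S\dot f/f+f.$$

Let $Ng=(1-\Delta)\{g-E(g\mid V)\}$. This is an orthogonal projection, and $Q(g)=\|g\|^2+c\|Ng\|^2$.

**Lemma 6.3.** *In the plain design, suppose that $C$ is independent of $Z$ and that $F(C_0)\le q<1$. Let $y(Z)$ be centered and square integrable. Define*

$$D(t)=\sup_P\frac{\big(E[P(Z)\{\psi(t)Z-y(Z)\}1(C_0\ge t)]\big)^2}{E\{P(Z)^21(C_0\ge t)\}},$$

*where $P$ ranges over polynomials of degree at most $m$ with $E\{P(Z)1(C_0\ge t)\}=0$, and $0/0=0$. Then*

$$I_m\le\int\frac{D}{S^2}\,dF+\frac{E\,y(Z)^2}{c(1-q)}. \tag{6.3}$$

*Proof.* Set $r=-(1-\Delta)y(Z)/S(C_0)$. Then $E(r\mid C)=0$, so $Nr=r$. Also $\|r\|^2\le E\,y(Z)^2/(1-q)$. For any $g$,

$$\begin{aligned}2\langle g,s\rangle-Q(g)&=2\langle g,s-r\rangle-\|g\|^2+2\langle Ng,r\rangle-c\|Ng\|^2\\&\le2\langle g,s-r\rangle-\|g\|^2+\|r\|^2/c.\end{aligned}$$

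Let $g=G[\phi]\in\mathcal R_m$. On $\{\Delta=0\}$, we have $g=-\int_{-\infty}^{C_0}(\phi-\bar\phi)\,d\Lambda$. This and the martingale isometry give

$$\langle g,s-r\rangle=\int E[(\phi-\bar\phi)\{\psi(t)Z-y(Z)\}1(C_0\ge t)]\,\frac{dF(t)}{S(t)}.$$

By (2.1) and the Cauchy–Schwarz inequality, this is at most $\|g\|(\int DS^{-2}\,dF)^{1/2}$. Maximizing over $\|g\|$ proves (6.3). ∎

*Part (i).* Since $I_m\ge I_1$, Theorem 3.1 shows that the infimum is at least $4\kappa/(1+\kappa)^2$. We construct distributions approaching this value.

*Step 1: construction.* Put

$$u_1=\frac q{2-q},\qquad j=q-u_1=\frac{q(1-q)}{2-q},\qquad \nu=\frac j{2-q}.$$

For $L\ge3$, define

$$J(u)=\begin{cases}L^{-2}u+(u-u_1)_+,&0\le u\le q,\\ J(q)(1-u)/(1-q),&q<u\le1,\end{cases}$$

and set

$$\theta_0=\frac1{L+1}\int_{u_1}^q\frac{du}{J(u)},\qquad F^{-1}(u)=\theta_0+\int_q^u\frac{dx}{J(x)}.$$

Then $f=J\circ F$ is positive on $\mathbb R$, and $\dot f/f=\dot J\circ F$ is bounded. Moreover,

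$$F(\theta_0)=q,\qquad F(-L\theta_0)=u_1,\qquad \theta_0=O(L^{-1}\log L).$$

Since $\psi=(1-u)\dot J(u)+J(u)$ at $u=F(t)$,

$$\psi(t)=L^{-2}+(1-u_1)1(t>-L\theta_0)\qquad\text{for almost every }t<\theta_0. \tag{6.4}$$

Let $Z$ be uniform on $\{-1,1,L,2L,\dots,mL\}$, and put $p_*=\Pr(|Z|=1)=2/(m+2)$. Let $C$ be either identically $0$, or uniform on $[-\theta_0,0]$ and independent of $Z$. Then

$$C_0\in[-2\theta_0,\theta_0]\ \text{ if }|Z|=1,\qquad C_0\in[-(mL+1)\theta_0,-L\theta_0]\ \text{ otherwise}.$$

Condition (A) holds, and $\operatorname{ess\,sup}F(C_0)=q$. We let $L\to\infty$ with $m$, $\pi$ and $q$ fixed.

*Step 2: upper bound for $I_m$.* Apply Lemma 6.3 with $y(Z)=\beta Z1(|Z|=1)$, where $\beta$ is fixed. We always have

$$D(t)\le E[\{\psi(t)Z-y(Z)\}^21(C_0\ge t)]. \tag{6.5}$$

For $t\le-(mL+1)\theta_0$, the indicator equals $1$. Every polynomial $P$ of degree at most $m$ satisfies

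$$|P(1)-P(-1)|\le c_mL^{-1}\{\operatorname{Var}P(Z)\}^{1/2},$$

with $c_m$ depending only on $m$. Indeed, Lagrange interpolation of $z\mapsto P(Lz)-EP(Z)$ at the uniformly separated nodes $1/L,1,\dots,m$ bounds its derivative on $[-1,1]$ by a constant times $\{\operatorname{Var}P(Z)\}^{1/2}$.

We have $E\{P(Z)y(Z)\}=\beta\{P(1)-P(-1)\}/(m+2)$, and $|\psi Z|\le m/L$ on this range by (6.4). Hence $D(t)=O(L^{-2})$ uniformly there.

On $(-(mL+1)\theta_0,-L\theta_0]$, the function $D$ is uniformly bounded by (6.5). Since $f\le L^{-2}$ on this interval, its $F$-measure tends to zero.

On $(-L\theta_0,\theta_0)$, only subjects with $|Z|=1$ have $C_0\ge t$. Hence $D(t)\le p_*(1-u_1+L^{-2}-\beta)^2$. Beyond $\theta_0$, $D$ vanishes.

Finally, $S\ge1-q$ on $(-\infty,\theta_0]$, and $\int_{u_1}^q(1-u)^{-2}du=q/\{2(1-q)\}$. Thus (6.3) gives

$$\limsup I_m\le\frac{p_*}{1-q}\left\{\frac q2(1-u_1-\beta)^2+\frac{\beta^2}c\right\}.$$

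Minimizing over $\beta$ and using $q(1-u_1)^2/\{2(1-q)\}=2\nu$, we obtain

$$\limsup I_m\le\frac{2p_*\nu}{1+cq/2}=\frac{4p_*\nu}{1+\kappa}. \tag{6.6}$$

*Step 3: lower bound for $I$.* On $(0,1)$, define

$$b_1(u)=1(u_1<u\le q)-\frac jq1(u\le q),\qquad b_2(u)=\frac{j\{1(u\le q)-q\}}{q(1-q)}.$$

These functions are centered and orthogonal, and

$$\int b_1^2=\int b_2^2=\nu,\qquad \int_q^1b_2^2=q\nu.$$

Also $\dot J\to b_1+b_2$ in $L_2(0,1)$.

Put $b=b_1+b_2/\kappa$. Define $b^L$ in the same way, with $q$ replaced by $q_L=F(-2\theta_0)$ and $j$ by $q_L-u_1$, keeping $u_1$ and $\kappa$ fixed. Since $f$ is uniformly bounded, $q_L\to q$, and $b^L\to b$ in $L_2(0,1)$. Consider

$$g=Z1(|Z|=1)\,b^L\{F(e)\}.$$

A censored subject with $|Z|=1$ has $F(e)>q_L$, where $b^L$ is constant. Hence $g$ is a function of $X$. It is a centered function of $Z$ times a centered function of $e$, so $g\in\mathcal H$.

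By (6.2),

$$\langle g,s\rangle=p_*\int b^L\dot J\to p_*\nu(1+1/\kappa).$$

Furthermore,

$$Q(g)\le E\frac{g^2}{\pi(V)}\le p_*\left\{\int(b^L)^2+c\int_{q_L}^1(b^L)^2\right\}\to p_*\nu\left(1+\frac{1+cq}{\kappa^2}\right).$$

The last expression also equals $p_*\nu(1+1/\kappa)$. Thus (2.3) gives $\liminf I\ge p_*\nu(1+\kappa)/\kappa$. Together with (6.6), this proves (i).

Within the subpopulation $|Z|=1$, the covariate is binary, so $g$ is a rank score there (see Section 6.5). The argument for Proposition 2.2, applied to this subpopulation with true weights, gives estimators that approach the stated improvement.

*Part (ii).* Let $\theta_0=0$ and $C=0$. Take the asymmetric Laplace density $f(t)=e^{t/q}$ for $t\le0$ and $f(t)=e^{-t/(1-q)}$ for $t>0$. Then $F(0)=q$, and

$$(\dot f/f)(e)=b_0:=\frac{\Delta-q}{q(1-q)},\qquad E\{(1-\Delta)b_0^2\}=q\|b_0\|^2.$$

Let $Z$ equal $-1$, $1$ and $\sqrt2$ with probabilities $1/4$, $1/4$ and $1/2$, and let $A=1(Z=\sqrt2)$. The variables $Z_a=E(Z\mid A)-EZ$ and $Z_b=Z-E(Z\mid A)$ each have variance $1/2$.

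Every rank score has the form $g=(Z-EZ)b$, where $b$ is a centered function of $(Y,\Delta)$. For such a score,

$$\langle g,s\rangle=\langle b,b_0\rangle,\qquad Q(g)=\|b\|^2+\frac c2E\{(1-\Delta)b^2\}.$$

Replacing $b$ by $E(b\mid\Delta)$, which is a multiple of $b_0$, preserves the first quantity and does not increase the second. Hence $I_1=2\|b_0\|^2/(1+\kappa)$.

On the other hand, $g=(Z_a+Z_b/\kappa)b_0$ belongs to $\mathcal H$ and satisfies

$$\langle g,s\rangle=Q(g)=\frac{1+\kappa}{2\kappa}\|b_0\|^2.$$

Thus $I_1/I\le4\kappa/(1+\kappa)^2$, and Theorem 3.1 gives equality. ∎

### 6.4. Proof of Theorem 3.3

Replacing $Z$ by $-Z$ if necessary, assume that $\theta_0>0$. Then $C_0=\tau-\theta_0Z$ has a positive continuous density $p$ on an interval $(t_0,t_1)$. Both $I$ and $I_1$ decrease as $c=(1-\pi)/\pi$ increases.

*Step 1: the limit of $I$.* Define

$$\mathcal Lb=b(e)-\int_e^\infty b\,\frac{dF}F.$$

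This is (6.1) with time reversed, and is also an isometry. The derivative of $f/F$ is $\omega f/F$, so $\mathcal L\omega=(\dot f/f)(e)$. Differentiation also gives

$$\int_{-\infty}^t\omega^2dF=\int_{-\infty}^t\frac{\dot f^2}f-\frac{f(t)^2}{F(t)}. \tag{6.7}$$

The boundary term at $-\infty$ vanishes because $f(t)^2/F(t)\le\int_{-\infty}^t\dot f^2/f$.

Set $\eta=0$ on $[t_1,\infty)$, and let

$$g_0=\mathcal L[\omega(t)\{Z-\eta(t)\}1(t\le C_0)].$$

This variable vanishes when $\Delta=0$ and is a function of $X$. It has conditional mean zero given $Z$. It also has conditional mean zero given $e$, because the expression in brackets has mean zero for each $t$. So $g_0\in\mathcal H$, and the isometry and (6.2) give

$$Q(g_0)=\|g_0\|^2=\langle g_0,s\rangle=\int\omega^2v\,dF.$$

Hence $I\ge\|g_0\|^2$ for every $\pi$.

Conversely, the maximizer $g_c$ in (2.3) satisfies $Q(g_c)=I\le I_F$. Thus $g_c$ is bounded and $Ng_c\to0$ as $c\to\infty$. Let $g\in\mathcal H$ be a weak limit point. Since $Ng=0$, the variable $g$ is constant on $\{\Delta=0\}$. That constant is zero, because $E(g\mid e)=0$ and $e>t_1$ implies $\Delta=0$. Now

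$$Z(\dot f/f)(e)-g_0=\mathcal L[\omega\eta]+\mathcal L[\omega(t)\{Z-\eta(t)\}1(t>C_0)].$$

The first term on the right is a function of $e$. On $\{\Delta=1\}$, the second is a function of $Z$. Both are therefore orthogonal to $g$, so $\langle g,s\rangle=\langle g,g_0\rangle$. Weak lower semicontinuity of the norm yields

$$\lim I\le2\langle g,g_0\rangle-\|g\|^2\le\|g_0\|^2.$$

*Step 2: a bound for $I_1$.* On $(t_0,t_1)$, put $\delta(t)=(\tau-t)/\theta_0-\eta(t)>0$. Let $M_C$ be the counting process martingale of $C_0$ in its own filtration. Since $\dot\eta(t)=-\delta(t)p(t)/\Pr(C_0\ge t)$,

$$\{Z-\eta(t)\}1(C_0\ge t)=\int_{t\vee t_0}^{t_1}\delta\,dM_C,\qquad v(t)=\int_{t\vee t_0}^{t_1}\delta^2p \tag{6.8}$$

for $t<t_1$.

Let $\chi$ be bounded, Lipschitz and constant on $(-\infty,t_0]$. Put

$$k=-\frac1{\delta p}\frac{d(\chi v)}{dt}=\chi\delta-\frac{\dot\chi v}{\delta p}.$$

If $\int k^2p<\infty$, then $y=\int k\,dM_C$ is a centered function of $C_0$, and hence of $Z$, with $Ey^2=\int k^2p$. By (6.8),

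$$E[y\{Z-\eta(t)\}1(C_0\ge t)]=\int_{t\vee t_0}^{t_1}k\delta p=\chi(t)v(t).$$

For $m=1$, Lemma 6.3 therefore has $D=(\psi-\chi)^2v$, and it gives

$$I_1\le\int\frac{(\psi-\chi)^2v}{S^2}\,dF+\frac2{cS(t_1)}\left\{\|\chi\|_\infty^2\operatorname{Var}Z+\int_{t_0}^{t_1}\frac{\dot\chi^2v^2}{\delta^2p}\,dt\right\}. \tag{6.9}$$

*Step 3: the limit of $I_1$.* Take $\chi$ to be a constant $\beta$ plus a smooth function with compact support in $(t_0,t_1)$. The expression in braces in (6.9) is then finite. For each $\beta$, such functions are dense in $L_2(vS^{-2}dF)$ on $(t_0,t_1)$. Let $c\to\infty$, and then let $\chi$ approach $\psi$ on that interval. Since $v=\operatorname{Var}Z$ below $t_0$,

$$\lim I_1\le\operatorname{Var}(Z)\min_\beta\int_{-\infty}^{t_0}\frac{(\psi-\beta)^2}{S^2}\,dF. \tag{6.10}$$

With integrals over $(-\infty,t_0]$ and the remaining terms evaluated at $t_0$,

$$\int\frac{\psi^2}{S^2}dF=\int\frac{\dot f^2}f+\frac{f^2}S,\qquad\int\frac\psi{S^2}dF=\frac fS,\qquad\int\frac{dF}{S^2}=\frac FS.$$

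By (6.7), the right side of (6.10) equals $\int_{-\infty}^{t_0}\omega^2v\,dF$.

For the reverse inequality, use the minimizing $\beta$ and take $\rho=(\psi-\beta)S^{-1}1(t\le t_0)$. Then $\int\rho\,d\Lambda=0$, so $g_\rho$ vanishes on $\{\Delta=0\}$. Both $Q(g_\rho)$ and $\langle g_\rho,s\rangle$ equal the right side of (6.10), for every $\pi$. This proves (i).

*Step 4: part (ii).* Here $t_0=\tau-L$ and $t_1=\tau$. We have $\psi=S^2$ for logistic errors and $\psi=S$ for extreme value errors. In both cases, $0\le\psi\le1$, $f(t)\le e^t$ and $|\dot\psi(t)|\le2e^t$.

Write $z=\tau-t\in(0,L)$. Then $p(t)\ge e^{-z}$ and $v(t)\le\min(z^2,2)$. Since the density of $Z$ is decreasing, $\delta(t)\ge z/2$. Hence $v^2/\delta^2\le8$.

Use $\chi(t)=\psi(t\vee t_0)$ in (6.9). The first term is at most

$$8e^{3\tau-3L}/S(\tau)^2\le8e^{3\tau}\pi/S(\tau)^2.$$

The expression in braces is at most $2+32e^{2\tau}$, and $1/c\le2\pi$. Thus $I_1$ is at most $\pi$ times a constant depending only on $\tau$.

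By Step 1, $I\ge\int_{\tau-1}^\tau\omega^2v\,dF$. For both error laws, $\omega<0$. On this interval, $v$ is at least its value for an untruncated exponential covariate. So $I$ is bounded below by a positive constant depending only on $\tau$, which proves the upper bound in (ii). The lower bound follows from Theorem 3.1, since $4\kappa/(1+\kappa)^2\ge1/\kappa\ge\pi$. ∎

### 6.5. Proof of Theorem 3.4

Every function of a two-valued $Z$ is affine in $Z$. Under the assumptions of (i), it follows that $\mathcal H=\mathcal R_1$, and hence $I_1=I$.

For (ii), the maximizer in (2.3) is $a'g^*$, where $g^*=K^{-1}s$ componentwise. Equivalently,

$$g^*=s-\Pi\left[\frac{1-\pi(V)}{\pi(V)}\{g^*-E(g^*\mid V)\}\right].$$

The expression in brackets vanishes when $\Delta=1$. When $\Delta=0$, it is a function of $(Z,A)$, because $Y=C$. We may therefore write it as $(1-\Delta)h(Z,A)/S(C_0)$.

Direct integration gives

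$$\frac{1-\Delta}{S(C_0)}=1-\int\frac{dM}S.$$

The function $h(Z,A)$ is orthogonal to $\mathcal H$, and the projection of $\int hS^{-1}dM$ onto $\mathcal H$ is $G[h/S]$. Hence $g^*=s+G[h/S]$. ∎
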